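# Zeroth-Order Convex Optimization Based on Local Cost Observations: The $\epsilon^{-2}$ Rate Independent of Network Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing a sum of local convex costs from noisy measurements is difficult for two reasons: (i) general methods that attain the optimal rate $\epsilon^{-2}$ pay polynomially for the dimension; (ii) all costs are measured at one common action, so they cannot be explored separately. We prove that if each cost depends on a known $s$-dimensional linear image of the action, then $\widetilde O(s^5/\epsilon^2)$ feasible queries suffice to find an $\epsilon$-optimal action. The bound has no dependence on the ambient dimension, the number of costs, their overlap, or the shape of the feasible set. It allows nonsmooth costs and noise that is arbitrarily correlated across costs, and its exponent of $\epsilon$ is optimal. The proof rests on a single exploration rule that serves every low-dimensional projection at once. When the queries themselves incur cost, we obtain adversarial regret $\widetilde O(\min\{s\sqrt{dT},\,s^{5/3}T^{2/3}\})$ in dimension $d$. The results are information-theoretic.

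## I. Introduction

Zeroth-order optimization seeks a good decision using only noisy values of an unknown objective. In networked systems, the objective is usually an average of many local costs, each of which involves few variables and is measured separately [1]. Such *partially separable* structure is known to help derivative-free methods in practice [2]. This paper asks whether it makes the noisy convex problem as easy as a low-dimensional one:

> If every cost depends on $s$ linear features of the action, do $\mathrm{poly}(s)/\epsilon^2$ queries suffice, up to logarithms, however large the system is?

Two difficulties stand in the way: (i) how to reach the rate $\epsilon^{-2}$ without paying for the ambient dimension $d$; and (ii) how to explore all costs with one feasible query.

The first difficulty separates two lines of work. Smoothing methods [3] adapt well to networks, since a cost need only be paired with the perturbations of the variables that influence it [1], [4]. However, their bias makes them slow. The noisy convex bounds of Tang, Ren and Li [1], who began the study of known local dependence in this model, are of order $\epsilon^{-3}$ or $\epsilon^{-4}$. The usual bias–variance analysis cannot reach $\epsilon^{-2}$ [5]. Methods that adapt their exploration to the location of the optimum do reach it [6]–[8]. The recent $\widetilde O(d^{3/2}\sqrt T)$ regret bound of Bakhtiari, Jamieson, Lattimore and Ratliff [9] gives $\widetilde O(d^3/\epsilon^2)$ queries, which grows with the network. One can also discretize every local domain and run a combinatorial semi-bandit algorithm [10]. This removes $d$, but the rate becomes $\epsilon^{-s-2}$.

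The second difficulty prevents us from running an adaptive method for each cost. Each copy asks for its own exploration distribution, and these need not be projections of one distribution on the feasible set. Taking turns loses a factor that can equal the number of costs. Dong et al. [11] obtained nearly linear oracle complexity for decomposable objectives, but their oracle returns exact subgradients and each cost is queried at its own point.

We answer the question affirmatively. Our contributions are the following.

(i). We prove that $\widetilde O(s^5/\epsilon^2)$ queries suffice for every feasible set and every pattern of overlap (Theorem 1). To our knowledge, this is the first bound for this problem that has the optimal exponent of $\epsilon$ and is independent of the size of the system.

(ii). We introduce *harmonic posterior sampling*, which combines posterior samples of the optimum with weights proportional to $1,1/2,1/3,\dots$. The query is feasible and well spread in every projection (Lemma 4). It is generally off-center, and we remove the resulting bias by an exact identity (Lemma 5).

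(iii). When queries incur cost, we prove regret $\widetilde O(s\sqrt{dT})$ and $\widetilde O(s^{5/3}T^{2/3})$ (Theorem 2). Against an oblivious adversary, the first bound improves on [9] by a factor $d/s$.

Several ingredients are borrowed. The reduction to a Bayesian problem follows [6], [8], and measuring complexity cost by cost parallels the semi-bandit analysis in [12]. Optimistic surrogate losses come from [7], [13], and the pairing of local costs with local perturbations comes from [1], [4]. Our local geometry is a regularized form of Lewis's change of density [14]. The harmonic weights are a deterministic counterpart of heavy-tailed $\ell_1$ subspace embeddings [15], [16].

Section II formulates the problem. Section III reduces it to a one-round condition on each cost. Section IV proves the main result, and Section V treats costly queries. Section VI concludes, and Appendix A contains the proofs.

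**Notation:** $\|\cdot\|$ is the Euclidean norm, $\|v\|_M^2=v^\top Mv$, and $\preceq$ is the semidefinite order. For differentiable $f$, the tangent at $x$ is $\ell_x(z)=f(x)+\nabla f(x)^\top(z-x)$. All constants hidden in $O(\cdot)$ are universal. The symbol $\widetilde O(\cdot)$ also hides powers of the logarithm $L$ in (2).

## II. Convex Optimization with Local Cost Observations

The learner knows a nonempty compact convex set $\mathcal K\subset\mathbb R^d$, matrices $A_1,\dots,A_N\in\mathbb R^{s\times d}$, and weights $w_j\ge0$ summing to one. Let $\mathcal K_j=A_j\mathcal K$. The global cost in round $t$ is
$$F_t(x)=\sum_{j=1}^N w_jf_{t,j}(A_jx).$$

**Assumption 1.** Each $\mathcal K_j$ has diameter at most $1$. Each $f_{t,j}:\mathcal K_j\to[0,1]$ is convex and $G$-Lipschitz, where $G\ge1$. We call such functions *admissible*.

In round $t$, the learner chooses a *query* $x_t\in\mathcal K$ and a *decision* $\hat x_t\in\mathcal K$. It then observes $Y_t\in\mathbb R^N$.

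**Assumption 2.** Given the past and $x_t=x$, the vector $Y_t$ has a law $\nu_t(\cdot\mid x)$ under which $\mathbb E Y_{t,j}=f_{t,j}(A_jx)$ and $\mathbb E Y_{t,j}^2\le2$ for all $j$.

The coordinates of $Y_t$ may be dependent. The *environment* $e=(f_{t,j},\nu_t)_{t,j}$ is unknown and fixed in advance. The regret is
$$R_T=\mathbb E\sum_{t=1}^TF_t(\hat x_t)-\min_{z\in\mathcal K}\sum_{t=1}^TF_t(z).\tag{1}$$
Queries and decisions are decoupled as in [17]. If $F_t=F$ for all $t$, convexity shows that the average decision has expected optimization error at most $R_T/T$. A learner is *coupled* if $\hat x_t=x_t$ always. In that case (1) is the usual bandit regret.

**Example 1.** The model includes the following problems.

- *Cooperative agents.* Cost $j$ depends on $s$ of the agents' actions, selected by $A_j$. One action may enter all costs, and $\mathcal K$ may contain shared budget constraints.
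- *Linear models.* The matrix $A_j$ maps $d$ parameters to $s$ outputs on example $j$. Only noisy per-example losses are reported.
- *Decomposable submodular minimization.* Let $f_j$ be the Lovász extension of a $[0,1]$-valued submodular function of $s$ elements. Querying the set $\{i:x_i>\tau\}$, with $\tau$ uniform on $[0,1]$, gives unbiased and correlated observations of all $f_j$. After rescaling, $G=s$.

Throughout, $T\ge3$ and
$$\gamma=\frac1{GsT},\qquad L=\log\frac1\gamma.\tag{2}$$

## III. Local Certificates and Regret

This section gives a one-round condition that can be checked for each cost separately and that implies a regret bound.

### A. Local Certificate Design

For each $j$, fix a $\gamma$-net $\mathcal N_j\subset\mathcal K_j$ with $|\mathcal N_j|\le(3/\gamma)^s$, and a nearest-point map $\pi_j:\mathcal K_j\to\mathcal N_j$.

An *exploration rule* assigns to every finitely supported distribution $p$ on $\mathcal K$ a random seed $\zeta$, a query $X(\zeta)\in\mathcal K$, and a decision $\hat X(\zeta)\in\mathcal K$. We think of $p$ as the posterior of the optimum. Let $Z\sim p$ be independent of $\zeta$, and let $\mu=\mathbb EZ$. When $j$ is fixed, write
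$$A=A_j,\qquad m=A\mu,\qquad V=AZ-m,\qquad C=\pi_j(AZ).$$

**Definition 1.** Let $B,\rho\ge1$. A rule is *$(B,\rho)$-certified* if, for every $p$ and $j$, there are a matrix $M\succeq\gamma^2I$, a function $r=r(Z)\ge1$, and functions $\kappa_c(\zeta)$, $c\in\mathcal N_j$, with the following properties. Put $D(c)=(1+\|c-m\|_{M^{-1}}^2)^{1/2}$. For all $c\in\mathcal N_j$ and all admissible $f$:

- (C1) $\mathbb Er\le\rho$ and $\mathbb E[VV^\top/r]\preceq M$;
- (C2) $\mathbb E\kappa_c^2\le B^2D(c)^2$;
- (C3) $\mathbb E[\kappa_cf(AX)]\le f(c)+O(G\gamma)D(c)$;
- (C4) $\mathbb E[\kappa_Cf(AX)]\ge\mathbb Ef(A\hat X)-O(G\gamma)\,\mathbb ED(C)$.

Thus $\kappa_c$ turns one local observation into an underestimate of $f(c)$. Averaged over the posterior, these underestimates cover the cost of the decision. The next lemma supplies $M$.

**Lemma 1.** Let $V$ be a finitely supported random vector in $\mathbb R^l$, and let $\tau\ge0$. Suppose that $\tau>0$ or that the support spans $\mathbb R^l$. Then there is $M\succ0$ such that
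$$M=\tau^2I+\mathbb E[VV^\top/r],\qquad r=(1+\|V\|_{M^{-1}}^2)^{1/2},\qquad \mathbb Er\le l+1.$$

### B. From Certificates to Regret

For a heavy-tailed posterior, $\mathbb ED(C)^2$ can be as large as a power of $T$. Hence (C2) gives no useful variance bound in a single round. The next lemma controls the variance along the whole trajectory instead.

**Lemma 2.** Let $Z\in\mathcal K$ take finitely many values, and let $(\mathcal F_t)$ be a filtration. Fix $j$. Suppose that $M_t\succeq\gamma^2I$ and $r_t(\cdot)\ge1$ are $\mathcal F_{t-1}$-measurable and satisfy (C1) for the law of $Z$ given $\mathcal F_{t-1}$. Let $m_t$ and $D_t$ be the corresponding mean and distance. Then
$$\Gamma:=\mathbb E\Big(\sum_{t=1}^TD_t(C)^2\Big)^{1/2}=O\big(\sqrt{s\rho TL}\big).$$

**Lemma 3.** If a $(B,\rho)$-certified rule exists, then some randomized learner has
$$R_T=O\big(BsL\sqrt{\rho T}\big)$$
in every environment satisfying Assumptions 1 and 2. If the rule has $X=\hat X$, the learner is coupled.

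**Remark 1** (Independence of Network Size). The proof of Lemma 3 bounds the Bayesian regret of each cost separately, using a union bound over its own net only. It then averages with the weights $w_j$. No event has to hold for all costs simultaneously, so not even $\log N$ appears.

## IV. Learning Based on Harmonic Posterior Sampling

### A. Exploration Rule Design

Set
$$k=\lceil16\log(4s)\rceil,\quad n=\lceil8k/\gamma\rceil,\quad H_n=\sum_{i=1}^n\frac1i,\quad\lambda=\frac1{8(s+1)H_n}.$$

> **Algorithm 1: Harmonic Posterior Sampling (one round)**
>
> **Input:** a finitely supported distribution $p$ on $\mathcal K$ with mean $\mu$.
>
> 1. Draw $Z_1,\dots,Z_n$ independently from $p$.
> 2. Independently draw $\xi\in[0,1]^n$ with density $\phi(\xi)=\prod_i2\sin^2(\pi\xi_i)$, and $u\in[\gamma,1]$ with density $q(u)=1/(uL)$.
> 3. Output the decision $\hat X=\mu$ and the query
> $$X=\mu+u\lambda\sum_{i=1}^n\frac{\xi_i}{i}(Z_i-\mu).$$

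Since $\lambda H_n\le1$, the query is a convex combination of points of $\mathcal K$. To see the role of the weights, consider a part of the posterior with mass $\delta$. It first appears near index $1/\delta$, where it receives weight about $\lambda\delta$. This happens for all $\delta$ and in every projection.

Fix $j$, and take $M$ and $r$ from Lemma 1 applied to $V$ with $\tau=\gamma$. Let $P\in\mathbb R^{s\times n}$ have columns $P_i=\lambda A(Z_i-\mu)/i$, so that $AX=m+uP\xi$.

**Lemma 4.** Let $\alpha=\lambda/(2\sqrt k)$. With probability at least $1/2$ over $Z_1,\dots,Z_n$, both of the following hold:
$$\sum_{i=1}^n\|P_i\|_{M^{-1}}\le\tfrac12,\tag{3}$$
$$PP^\top+2\alpha^2\gamma^2I\succeq\alpha^2M.\tag{4}$$

Cost $j$ will discard the observation when this event fails. Given the event, $AX$ need not be centered at $m$. We cannot symmetrize the perturbation, because $2\mu-X$ may be infeasible. The following identity recovers $f(m)$ from tangents along a one-sided segment.

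**Lemma 5.** Let $a(u)=2(1-u)$ and $h(u)=(3u-1)/2$. Then $\int_0^1a=1$ and $\int_0^1ah=0$. For every continuously differentiable $f$ and every vector $W$,
$$\int_0^1a(u)\,\ell_{m+uW}\big(m+h(u)W\big)\,du=f(m).$$

*Proof:* The first two claims are direct integrations. Put $g(u)=f(m+uW)$. The last integrand equals $2(1-u)g-(1-u)^2g'$, which is the derivative of $-(1-u)^2g$. ∎

The tangents are taken on one side of $m$, but they are evaluated at points whose mean is exactly $m$.

### B. Convergence Analysis

**Lemma 6.** Algorithm 1 is $(B,s+1)$-certified with $B=O(sL^{5/2})$.

**Theorem 1.** Under Assumptions 1 and 2, for every $\mathcal K$, $(A_j)$ and $(w_j)$, there is a randomized learner for which the following statements hold.

(i). In every environment, $R_T=O\big(s^{5/2}L^{7/2}\sqrt T\big)$.

(ii). Suppose that $F_t=F$ for all $t$, and let $\epsilon\in(0,1]$. The point $\bar x=\frac1T\sum_t\hat x_t$ satisfies $\mathbb EF(\bar x)-\min_{\mathcal K}F\le\epsilon$ for a budget of
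$$T=O\Big(\frac{s^5}{\epsilon^2}\log^7\frac{2Gs}{\epsilon}\Big)$$
queries, all of which lie in $\mathcal K$.

For comparison, we record a standard lower bound (cf. [18]).

**Lemma 7.** Let $\epsilon\le1/9$. Expected error $\epsilon$ requires more than $s^2/(81\epsilon^2)$ queries in the worst case. If only the global cost is observed, with standard Gaussian noise, it requires more than $d^2/(81\epsilon^2)$ queries even when $s=1$.

**Remark 2** (Optimality Analysis). For every fixed $s$, the worst-case query complexity over all systems is therefore $\widetilde\Theta(\epsilon^{-2})$. Polynomial dependence on $s$ is necessary, and so is access to the local observations. We do not determine the best exponent of $s$. For a single Lipschitz cost on the ball and small $\epsilon$, it is at least $5/2$ [19].

**Remark 3** (Costs without Lipschitz Continuity). Theorems 1 and 2 hold for arbitrary convex costs with values in $[0,1]$, with $L=O(\log(sNT))$. By John's theorem, we may choose local coordinates in which $\mathcal K_j$ has diameter at most $1$ and contains a ball of radius $1/(2s)$, relative to its affine hull. Let its center be $A_jx^j$ with $x^j\in\mathcal K$. Run the learner on
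$$\mathcal K'=\Big(1-\frac1T\Big)\mathcal K+\frac1{NT}\sum_jx^j.$$
Every point of $A_j\mathcal K'$ is the center of a relative ball of radius $1/(2sNT)$ in $\mathcal K_j$. The costs are thus $2sNT$-Lipschitz on $A_j\mathcal K'$. Restricting the comparator to $\mathcal K'$ changes the regret by at most $1$.

## V. Learning When Queries Incur Cost

Algorithm 1 may query points that are much worse than its decision. We now give a rule that pays for its own query.

### A. Tilted Exploration Design

Apply Lemma 1 with $\tau=0$ to $Z-\mu$, within the span of its support. This gives $M_0$ and $r$ with $\mathbb Er\le d+1$. Let $\xi$ be a standard Gaussian vector in that span. Independently, let $u$ have density $a_0(u)=4\sin^2(2\pi u)$ on $[1/2,1]$. With $\alpha_0=(32L)^{-1/2}$, define
$$\psi(z,\xi)=\frac{\alpha_0\,\xi^\top M_0^{-1/2}(z-\mu)}{r(z)}.$$
Let $\chi(z,\xi)$ be $\psi(z,\xi)$ clipped to $[-1/2,1/2]$, and let $\bar\chi(\xi)=\mathbb E_Z\chi(Z,\xi)$. The rule is
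$$X=\hat X=\mathbb E_Z\big[\big(1+u(\chi(Z,\xi)-\bar\chi(\xi))\big)Z\big].\tag{5}$$
The weights in (5) are nonnegative and have mean one, so $X\in\mathcal K$.

### B. Convergence Analysis

**Lemma 8.** The rule (5) is $(B,d+1)$-certified with $B=O(\sqrt L)$.

**Theorem 2.** Under Assumptions 1 and 2, there are coupled learners that guarantee, respectively:

(i). $R_T=O\big(sL^{3/2}\sqrt{dT}\big)$;

(ii). $R_T=O\big(s^{5/3}L^{7/3}T^{2/3}\big)$.

**Remark 4** (Sample Complexity Analysis). Together, Theorems 1 and 2 give query complexity $\widetilde O(s^2\min\{s^3,d\}/\epsilon^2)$. For $s=d$, this recovers the rate implied by [9]. It stops growing with the dimension once $d\ge s^3$.

## VI. Conclusions

When local convex costs are observed separately, noisy optimization is possible at the rate $\epsilon^{-2}$, up to logarithms, with a factor that is polynomial in the local dimension alone. This holds for every feasible set and every pattern of overlap.

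Our learners are centralized and are obtained through minimax duality, and we make no claim of computational efficiency. Two further questions remain open: the optimal exponent of $s$, and whether a coupled learner can attain regret $\widetilde O(\mathrm{poly}(s)\sqrt T)$ independently of $d$.

## Appendix A: Proofs of Lemmas and Theorems

### Proof of Lemma 1

Over $Q\succ0$, minimize
$$\mathbb E\sqrt{1+V^\top QV}+\tfrac{\tau^2}2\operatorname{tr}Q-\tfrac12\log\det Q.$$
By hypothesis, the first two terms together grow at least as fast as a positive multiple of $\|Q\|^{1/2}$. The objective therefore tends to infinity as $Q$ becomes unbounded or singular, and a minimizer exists. Its first-order condition is the stated equation with $M=Q^{-1}$.

Multiplying that equation by $M^{-1}$ and taking traces gives $\mathbb E[(r^2-1)/r]\le l$. Since $r\ge1$, we get $\mathbb Er\le l+1$. ∎

### Proof of Lemma 2

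Since $\|C-AZ\|_{M_t^{-1}}\le1$, we have $D_t(C)\le2D_t(AZ)$. Fix $c_0\in\mathcal K_j$ and let $y=(1,AZ-c_0)\in\mathbb R^{s+1}$. Define
$$J_t=\begin{pmatrix}1&0\\-M_t^{-1/2}(m_t-c_0)&M_t^{-1/2}\end{pmatrix},\qquad Q_t=J_t^\top J_t,\qquad S_t=I+\sum_{i\le t}Q_i.$$
These matrices are $\mathcal F_{t-1}$-measurable. Moreover, $J_ty=(1,M_t^{-1/2}(AZ-m_t))$. Hence $D_t(AZ)^2=y^\top Q_ty$ and $\Gamma\le2\mathbb E\|y\|_{S_T}$.

A positive semidefinite matrix with two diagonal blocks is at most twice its block diagonal. So (C1) and $r_t\ge1$ give
$$\mathbb E[J_tyy^\top J_t^\top/r_t\mid\mathcal F_{t-1}]\preceq2I.$$
By the Cauchy–Schwarz inequality,
$$\|y\|_{S_t}-\|y\|_{S_{t-1}}\le\frac{y^\top Q_ty}{\|y\|_{S_t}}\le\|Q_ty\|_{S_t^{-1}},$$
and
$$\mathbb E\big[\|Q_ty\|_{S_t^{-1}}\mid\mathcal F_{t-1}\big]^2\le\rho\,\mathbb E\big[\|Q_ty\|^2_{S_t^{-1}}/r_t\mid\mathcal F_{t-1}\big]\le2\rho\operatorname{tr}(S_t^{-1}Q_t).$$
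Concavity of $\log\det$ and the bound $\operatorname{tr}Q_t\le1+(s+1)\gamma^{-2}$ give
$$\sum_t\operatorname{tr}(S_t^{-1}Q_t)\le\log\det S_T\le(s+1)\log(1+2T\gamma^{-2})=O(sL).$$
Summing the increments and applying Cauchy–Schwarz over $t$ yields $\mathbb E\|y\|_{S_T}\le\sqrt2+O(\sqrt{s\rho TL})$. ∎

### Proof of Lemma 3

*Step 1: a finite game.* Let $\beta=\gamma/B$. Round queries and decisions to a finite subset of $\mathcal K$, so finely that every $A_jx$ moves by at most $\beta/G$. Clip each observation to $[-1/\beta,1/\beta]$ and round it toward zero to a multiple of $\beta$. Given the environment, the past, and the unrounded query $X_t$, the result $\tilde Y_{t,j}$ satisfies
$$\big|\mathbb E\tilde Y_{t,j}-f_{t,j}(A_jX_t)\big|\le4\beta,\qquad\mathbb E\tilde Y_{t,j}^2\le2.\tag{6}$$

The set $\Pi$ of deterministic policies on these finite alphabets is finite. If $X=\hat X$, we keep only the coupled policies. Each pair $(e,z)$ of an environment and a comparator defines a vector of expected regrets in $\mathbb R^\Pi$.

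Suppose that every finitely supported prior on such pairs admits a policy with Bayesian regret at most $R$. Then the convex hull of the regret vectors misses $(R,\infty)^\Pi$. A separating hyperplane gives a distribution on $\Pi$ with regret at most $R$ for every $(e,z)$. It therefore suffices to treat a finitely supported prior on $(e,Z)$. We may use a randomized policy, since it is a mixture of deterministic ones.

*Step 2: the Bayesian learner.* Let $\mathcal F_t$ be generated by the seeds and the rounded observations up to round $t$, and let $\mathcal G_t=\mathcal F_t\vee\sigma(e,Z)$. In round $t$, apply the rule with a fresh seed to the law of $Z$ given $\mathcal F_{t-1}$. This posterior depends only on the rounded history, so it takes finitely many values.

Fix $j$ and suppress it. Put
$$\hat f_t(c)=\kappa_{t,c}\tilde Y_t,\qquad\bar f_t(c)=\mathbb E[\hat f_t(c)\mid\mathcal F_{t-1}].$$
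By (6) and (C2), replacing $\tilde Y_t$ by $f_t(AX_t)$ changes $\mathbb E[\hat f_t(c)\mid\mathcal G_{t-1}]$ by at most $4\gamma D_t(c)$. Both $C$ and $f_t$ are $\mathcal G_{t-1}$-measurable, so (C3) gives
$$\mathbb E\hat f_t(C)\le\mathbb Ef_t(AZ)+O(G\gamma)\,\mathbb ED_t(C).$$
The tower property and (C4) give
$$\mathbb E\bar f_t(C)=\mathbb E\sum_c\mathbb P(C=c\mid\mathcal F_{t-1})\,\mathbb E[\hat f_t(c)\mid\mathcal G_{t-1}]\ge\mathbb Ef_t(A\hat X_t)-O(G\gamma)\,\mathbb ED_t(C).$$

Let $\Delta_t(c)=(\bar f_t(c)-\hat f_t(c))/B$ and $U(c)=\sum_t\Delta_t(c)$. Rounding the decisions costs at most $T\beta\le1$. Also, $G\gamma\sum_t\mathbb ED_t(C)\le G\gamma\sqrt T\,\Gamma\le\Gamma$ and $\Gamma\ge1$. Hence
$$\mathbb E\sum_t\big(f_t(A\hat x_t)-f_t(AZ)\big)\le B\,\mathbb E|U(C)|+O(\Gamma).\tag{7}$$

*Step 3: the variance.* For fixed $c$, the $\Delta_t(c)$ are martingale differences for $(\mathcal F_t)$. Let
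$$v_t(c)=\Delta_t(c)^2+\mathbb E[\Delta_t(c)^2\mid\mathcal F_{t-1}],\qquad\Lambda(c)=1+\sum_tv_t(c).$$
By (6) and (C2), $\mathbb E[\hat f_t(c)^2\mid\mathcal G_{t-1}]\le2B^2D_t(c)^2$. It follows that
$$\mathbb E[v_t(C)\mid\mathcal G_{t-1}]\le10D_t(C)^2.$$
Since $D_t^2\le2\gamma^{-2}$ and $T\le1/\gamma$, we have $\mathbb E\Lambda(C)\le21\gamma^{-3}$.

Put $\Psi_t=\sum_{i\le t}D_i(C)^2$, which is $\mathcal G_{t-1}$-measurable. We have $\sum_tv_t(C)\le\sqrt{\Psi_T}\sum_tv_t(C)/\sqrt{\Psi_t}$ and $\sum_tD_t(C)^2/\sqrt{\Psi_t}\le2\sqrt{\Psi_T}$. Cauchy–Schwarz now gives
$$\mathbb E\sqrt{\Lambda(C)}\le1+\Big(\Gamma\cdot\mathbb E\sum_t\frac{v_t(C)}{\sqrt{\Psi_t}}\Big)^{1/2}\le1+\sqrt{20}\,\Gamma.\tag{8}$$

*Step 4: self-normalization.* We use the argument of [20], [21]. The inequality $e^{x-x^2/2}\le1+x+x^2/2$ holds for all real $x$. It shows that, for every $\eta\in\mathbb R$,
$$\mathbb E\big[e^{\eta\Delta_t(c)-\eta^2v_t(c)/2}\mid\mathcal F_{t-1}\big]\le1.$$
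Multiply over $t$ and integrate over $\eta\sim N(0,1)$ to obtain
$$\mathbb E\,\Xi(c)\le1,\qquad\Xi(c):=\Lambda(c)^{-1/2}\exp\frac{U(c)^2}{2\Lambda(c)}.$$
Thus $\mathbb E\,\Xi(C)\le(3/\gamma)^s$. By Markov's inequality, outside an event of probability at most $2\gamma^4$, we have $\Xi(C)\le(3/\gamma)^s\gamma^{-4}$ and $\Lambda(C)\le21\gamma^{-7}$. These two bounds imply $U(C)^2\le O(sL)\Lambda(C)$.

Since $U^2\le T\Lambda$ always, the exceptional event contributes at most $(2\gamma^4T\,\mathbb E\Lambda(C))^{1/2}\le\sqrt{42}$ to $\mathbb E|U(C)|$. With (8), we obtain $\mathbb E|U(C)|=O(\sqrt{sL}\,\Gamma)$.

By Lemma 2, the right side of (7) is $O(BsL\sqrt{\rho T})$. Averaging over $j$ with weights $w_j$ bounds the Bayesian regret. ∎

### Proof of Lemma 4

The left side of (3) has mean at most $\lambda H_n\mathbb Er\le1/8$. So (3) fails with probability at most $1/4$.

For (4), we use the matrix Chernoff bound [22, Theorem 1.1]. Let $S$ be a sum of independent positive semidefinite $s\times s$ matrices, each of norm at most $R$, with $\mathbb ES\succeq\nu I$. Then $S\succeq(\nu/2)I$ except with probability at most $se^{-\nu/(8R)}$.

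Write $V_i=A(Z_i-\mu)$ and $r_i=r(Z_i)$, and let
$$S=M^{-1/2}\Big(\frac{\gamma^2}{2k}I+\sum_{i=1}^n\frac{V_iV_i^\top}{(i+kr_i)^2}\Big)M^{-1/2}.$$
Each random summand has norm at most $k^{-2}$. The same holds for the deterministic term after splitting it into $k$ equal parts.

Since $1\le r\le2/\gamma$, we have $kr\ge3$ and $n\ge4kr$. Hence
$$\sum_{i=1}^n\frac1{(i+kr)^2}\ge\frac1{1+kr}-\frac1{n+1+kr}\ge\frac1{2kr}.$$
The equation for $M$ gives $\mathbb ES\succeq I/(2k)$. Therefore $S\succeq I/(4k)$ except with probability $se^{-k/16}\le1/4$. On that event, bounding $(i+kr_i)^{-2}$ by $i^{-2}$ and multiplying by $\lambda^2=4k\alpha^2$ gives (4). ∎

### Common setup for Lemmas 6 and 8

An admissible $f$ extends to a convex $G$-Lipschitz function on $\mathbb R^s$, whose mollifications converge uniformly. Conditions (C3) and (C4) pass to uniform limits. We may therefore assume that $f$ is smooth, convex and $G$-Lipschitz on $\mathbb R^s$, with $|f|\le2$ on $\mathcal K_j$.

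Suppose that a matrix $P$ and a number $\alpha\in(0,1]$ satisfy (4). Let $\Sigma$ be the left side of (4), and put $b_c=P^\top\Sigma^{-1}(c-m)$. Then $c-m-Pb_c=2\alpha^2\gamma^2\Sigma^{-1}(c-m)$. Because $\Sigma$ dominates each of $PP^\top$, $2\alpha^2\gamma^2I$ and $\alpha^2M$,
$$\|b_c\|\le D(c)/\alpha,\qquad\|c-m-Pb_c\|\le\sqrt2\,\gamma D(c).\tag{9}$$

Write $x=m+uP\xi$ and $\tilde f(u,\xi)=f(x)$. The chain rule and (9) give
$$\ell_x(c)=\tilde f-u\,\partial_u\tilde f+u^{-1}b_c^\top\nabla_\xi\tilde f+O(G\gamma)D(c).\tag{10}$$
The formal adjoint of the operator in (10) is
$$\mathcal L_c\Omega=2\Omega+u\,\partial_u\Omega-u^{-1}b_c^\top\nabla_\xi\Omega.$$

### Proof of Lemma 6

Condition (C1) follows from Lemma 1. Let $\mathcal E$ be the event of Lemma 4, and fix samples $Z_1,\dots,Z_n$ for which it holds. By (3),
$$\|Pv\|_{M^{-1}}\le\|v\|_\infty/2\quad\text{for all }v\in\mathbb R^n.\tag{11}$$

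*Step 1: reweighting the posterior.* Let $\theta=M^{-1}V/r$, so that $\|\theta\|_M\le1$. Put $\vartheta_c=\mathbb E[\theta\mid C=c]-\mathbb E\theta$, with $\vartheta_c=0$ if $\mathbb P(C=c)=0$. For $\|y\|_{M^{-1}}\le1/2$, define
$$\omega_c(y)=1+\vartheta_c^\top y\in[0,2].$$
Then $\mathbb E\omega_C(y)=1$ and $\mathbb E[\omega_C(y)C]=\mathbb E[(1+(\theta-\mathbb E\theta)^\top y)C]$.

Replacing $C$ by $m+V$ in the last expectation changes it by at most $2\gamma$ in norm. Since $\mathbb EV=0$, the result of this replacement is
$$m+\mathbb E[V\theta^\top]y=m+y-\gamma^2M^{-1}y,$$
and $\|\gamma^2M^{-1}y\|\le\gamma/2$. As $\ell_x$ is affine and $G$-Lipschitz,
$$\mathbb E[\omega_C(y)\ell_x(C)]=\ell_x(m+y)+O(G\gamma).\tag{12}$$

*Step 2: the surrogate.* On $[0,1]\times[0,1]^n$, define
$$\Omega_c(u,\xi)=a(u)\phi(\xi)\,\omega_c\big(h(u)P\xi\big),\qquad\sigma(c)=\iint\Omega_c\,\ell_x(c)\,du\,d\xi.$$
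The function $\Omega_c$ is nonnegative by (11) and $|h|\le1$. It integrates to one because $\int ah=0$. Convexity therefore gives
$$\sigma(c)\le f(c).\tag{13}$$
Applying (12), and then Lemma 5 with $W=P\xi$ for each $\xi$, gives
$$\mathbb E_C\,\sigma(C)=f(m)+O(G\gamma).\tag{14}$$

*Step 3: the estimator.* Since $|\ell_x(c)|\le3G$ and $\Omega_c\le4\phi$, restricting the integral to $u\ge\gamma$ changes $\sigma(c)$ by $O(G\gamma)$. Substitute (10) and integrate by parts. The function $\Omega_c$ vanishes at $u=1$ and when $\xi$ is on the boundary of the cube. The boundary term at $u=\gamma$ is $\gamma\int\Omega_c(\gamma,\xi)\tilde f(\gamma,\xi)\,d\xi=O(\gamma)$. Hence
$$\sigma(c)=\int_\gamma^1\!\!\int\tilde f\,\mathcal L_c\Omega_c\,d\xi\,du+O(G\gamma)D(c).$$
Define
$$\kappa_c=\frac{\mathbf 1_{\mathcal E}}{\mathbb P(\mathcal E)}\cdot\frac{\mathcal L_c\Omega_c(u,\xi)}{q(u)\phi(\xi)},$$
which does not depend on $f$. Then $\mathbb E[\kappa_cf(AX)]=\mathbb E[\sigma(c)\mid\mathcal E]+O(G\gamma)D(c)$. Conditions (C3) and (C4) follow from (13) and (14).

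*Step 4: the second moment.* By (11) and $\|\vartheta_c\|_M\le2$,
$$|\mathcal L_c\Omega_c|/\phi\le15+u^{-1}\big(4|b_c^\top\nabla\log\phi|+2\|b_c\|\big).$$
The coordinates of $\nabla\log\phi$ are $2\pi\cot(\pi\xi_i)$. They are independent, with mean zero and variance $4\pi^2$. Using (9) and $\mathbb P(\mathcal E)\ge1/2$,
$$\mathbb E\kappa_c^2=O\Big(\frac{D(c)^2}{\alpha^2}\int_\gamma^1\frac{du}{u^2q(u)}\Big)=O\Big(\frac{L^2D(c)^2}{\alpha^2}\Big).$$
Finally, $1/\alpha=16(s+1)H_n\sqrt k=O(sL^{3/2})$. This proves (C2). ∎

### Proof of Theorem 1

Lemmas 3 and 6 give (i). By convexity, the expected error of $\bar x$ is at most $R_T/T=O(s^{5/2}L^{7/2}/\sqrt T)$. Solving for $T$ gives (ii). ∎

### Proof of Lemma 7

Let $\mathcal K=[-1/2,1/2]^d$ and
$$F(x)=\frac12+\frac{9\epsilon}d\sum_iv_ix_i,$$
where $v$ is uniform on $\{\pm1\}^d$. The learner observes $F(x_t)$ plus standard Gaussian noise.

Suppose that $T\le d^2/(81\epsilon^2)$. Flipping $v_i$ changes the law of the transcript by relative entropy at most $T(9\epsilon/d)^2/2\le1/2$. By Pinsker's inequality, the output has $v_ix_i\ge0$ with probability at least $1/4$. Each such coordinate adds at least $9\epsilon/(2d)$ to the error, so the expected error exceeds $\epsilon$.

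Taking $N=1$, $d=s$ and $A_1=I/\sqrt s$ proves the first claim. Viewing $F$ as the average of the $d$ univariate costs $1/2+9\epsilon v_ix_i$ proves the second. ∎

### Proof of Lemma 8

Take
$$M=AM_0A^\top+\gamma^2I,\qquad P=\alpha_0AM_0^{1/2},\qquad\alpha=\alpha_0.$$
Then (C1) holds with $\rho=d+1$, and (4) holds as well.

*Step 1: clipping.* The equation for $M_0$ gives $\mathbb E_Z[\psi V]=P\xi$. Hence $AX-x=u\,\mathbb E_Z[(\chi-\psi)V]$. For each $z$, the variable $\psi(z,\xi)$ is centered Gaussian with variance at most $\alpha^2$. Since $\|V\|\le1$,
$$\mathbb E\|AX-x\|^2\le\mathbb E\big[\psi^2\mathbf 1\{|\psi|>1/2\}\big]\le\big(6\alpha^4e^{-1/(8\alpha^2)}\big)^{1/2}=\sqrt6\,\alpha^2\gamma^2.\tag{15}$$

*Step 2: the surrogate.* Let $\chi_c(\xi)=\mathbb E_Z[\chi(Z,\xi)\mid C=c]-\bar\chi(\xi)$, with $\chi_c=0$ if $\mathbb P(C=c)=0$. This function is odd, bounded by $1$ in absolute value, and $2\alpha$-Lipschitz. With $\phi_0$ the density of $\xi$, put
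$$\Omega_c=a_0(u)\phi_0(\xi)(1+u\chi_c(\xi)),\qquad\sigma(c)=\iint\Omega_c\,\ell_x(c)\,du\,d\xi.$$
Since $\Omega_c$ is a probability density, $\sigma(c)\le f(c)$.

We have $\mathbb E_C\chi_C=0$, and by (5), $\mathbb E_C[(1+u\chi_C)C]$ lies within $2\gamma$ of $AX$. Also, $\ell_x(AX)\ge f(AX)-2G\|AX-x\|$. Together with (15), these facts give
$$\mathbb E\sigma(C)\ge\mathbb Ef(AX)-O(G\gamma).$$

*Step 3: the estimator.* Define $\kappa_c=\mathcal L_c\Omega_c/(a_0\phi_0)$. Since $u\ge1/2$,
$$|\kappa_c|=O\big(1+|a_0'/a_0|+|b_c^\top\xi|+\|b_c\|\big).$$
The integral $\int(a_0')^2/a_0$ is a finite constant. By (9), $\mathbb E\kappa_c^2=O(D(c)^2/\alpha^2)$, which is (C2).

Integrating (10) by parts against $\Omega_c$ produces no boundary terms. Thus $\mathbb E[\kappa_cf(x)]=\sigma(c)+O(G\gamma)D(c)$. By Cauchy–Schwarz and (15), replacing $f(x)$ by $f(AX)$ changes the left side by $O(G\gamma)D(c)$. Step 2 now gives (C3) and (C4). ∎

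### Proof of Theorem 2

Lemmas 3 and 8 give (i).

For (ii), we use the standard blocking reduction [23]. Let $K_0=s^{5/2}L^{7/2}$. If $T<27K_0^2$, the bound $R_T\le T$ suffices. Otherwise, let $\tau=\lfloor(T/K_0^2)^{1/3}\rfloor$ and form $T'=\lfloor T/\tau\rfloor$ blocks of length $\tau$.

Run the learner of Theorem 1 with one step per block. Play its query in one uniformly random round of the block, and its decision in the other rounds. The block averages of the local costs satisfy Assumption 1, and the observation from the selected round satisfies Assumption 2 for them. Counting the query rounds and the leftover rounds gives
$$R_T\le\tau\cdot O(K_0\sqrt{T'})+T'+\tau=O(K_0^{2/3}T^{2/3}).\qquad∎$$

## References

[1] Y. Tang, Z. Ren, and N. Li, "Zeroth-order feedback optimization for cooperative multi-agent systems," arXiv:2011.09728, 2020.

[2] M. Porcelli and Ph. L. Toint, "Exploiting problem structure in derivative free optimization," *ACM Trans. Math. Softw.*, vol. 48, no. 1, 2022.

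[3] A. Flaxman, A. Kalai, and H. B. McMahan, "Online convex optimization in the bandit setting: Gradient descent without a gradient," in *SODA*, 2005.

[4] G. Jing, H. Bai, J. George, A. Chakrabortty, and P. K. Sharma, "Distributed multi-agent reinforcement learning based on graph-induced local value functions," arXiv:2202.13046, 2022.

[5] X. Hu, Prashanth L. A., A. György, and Cs. Szepesvári, "(Bandit) convex optimization with biased noisy gradient oracles," in *AISTATS*, 2016.

[6] S. Bubeck, O. Dekel, T. Koren, and Y. Peres, "Bandit convex optimization: $\sqrt T$ regret in one dimension," in *COLT*, 2015.

[7] S. Bubeck, R. Eldan, and Y. T. Lee, "Kernel-based methods for bandit convex optimization," *J. ACM*, 2021.

[8] T. Lattimore, "Improved regret for zeroth-order adversarial bandit convex optimisation," *Math. Stat. Learn.*, 2020.

[9] A. Bakhtiari, K. Jamieson, T. Lattimore, and L. Ratliff, "Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret," arXiv:2611.33531, 2026.

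[10] J.-Y. Audibert, S. Bubeck, and G. Lugosi, "Regret in online combinatorial optimization," *Math. Oper. Res.*, 2014.

[11] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye, "Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity," arXiv:2208.03811, 2022.

[12] D. Russo and B. Van Roy, "An information-theoretic analysis of Thompson sampling," *J. Mach. Learn. Res.*, 2016.

[13] T. Lattimore and A. György, "A second-order method for stochastic bandit convex optimisation," in *COLT*, 2023.

[14] D. R. Lewis, "Finite dimensional subspaces of $L_p$," *Studia Math.*, 1978.

[15] C. Sohler and D. P. Woodruff, "Subspace embeddings for the $L_1$-norm with applications," in *STOC*, 2011.

[16] D. P. Woodruff and Q. Zhang, "Subspace embeddings and $\ell_p$-regression using exponential random variables," in *COLT*, 2013.

[17] O. Avner, S. Mannor, and O. Shamir, "Decoupling exploration and exploitation in multi-armed bandits," in *ICML*, 2012.

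[18] O. Shamir, "On the complexity of bandit and derivative-free stochastic convex optimization," in *COLT*, 2013.

[19] N. Rajaraman and Y. Han, "The price of hidden curvature: Improved lower bounds for bandit convex optimization," arXiv:2607.18652, 2026.

[20] V. H. de la Peña, M. J. Klass, and T. L. Lai, "Self-normalized processes: Exponential inequalities, moment bounds and iterated logarithm laws," *Ann. Probab.*, 2004.

[21] B. Bercu and A. Touati, "Exponential inequalities for self-normalized martingales with applications," *Ann. Appl. Probab.*, 2008.

[22] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

[23] B. Awerbuch and R. Kleinberg, "Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches," in *STOC*, 2004.
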